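# Sparse Covariate Effects in Dense Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising models with covariates are fitted in order to learn which edges of a network respond to which covariates, usually under the assumption that the whole network is sparse. We determine what this task costs when only the covariate effects are sparse and the baseline network is too dense to be estimated. The network is required only to have bounded operator norm and no frozen node. With $n$ subjects, $s$ non-zero effects, $p$ continuous covariates and at least a fixed power of $ns$ nodes, the minimax squared error is
$$s\min\{1,\ s/n+s^{1+p/2}/n^2\}$$
up to logarithmic factors. Thus about $s$ subjects are needed for one or two covariates, and about $s^{(p+2)/4}$ for more. For a single binary covariate the number is exponential in $s$. The rate is attained by one $\ell_1$-penalized logistic regression on pairs of subjects with nearly equal covariates. The lower bounds rest on a construction in which fully observed Ising models imitate models with latent variables.

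## 1 Introduction

The Ising model is the standard description of conditional dependence among binary variables. Its graph can be recovered from a sample of size logarithmic in the number $q$ of nodes if the network is sparse and incoherent (Ravikumar et al., 2010), or if the interactions at each node have a bounded absolute sum (Klivans and Meka, 2017). Some dense models can also be learned, from a sample of size polynomial in $q$ (Chandrasekaran and Klivans, 2024).

Cheng et al. (2012) let each parameter of the model be an affine function of $p$ covariates. Their application had 143 tumors, 430 genomic regions and three clinical covariates, and it produced a list of the edges that change with each covariate. Their method estimates these effects together with the baseline network formed by the intercepts, and its guarantee requires both to be sparse. Later work on graphical regression also fits the whole network (Zhang and Li, 2023; Lin et al., 2025; Roach et al., 2025). Yet a covariate may alter only a few edges of a dense network, and a dense baseline cannot be estimated when $n\ll q$. How many subjects are then needed to find the covariate effects, and how does this depend on the covariates?

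We show that the answer is governed by the number of pairs of subjects whose covariates are about $s^{-1/2}$ apart, where $s$ is the number of non-zero effects. Comparisons between more distant subjects can be made useless by the baseline. This has three consequences. An unknown dense baseline multiplies the usual sparse estimation error by $s$. The problem suffers from a curse of dimensionality in $p$, although the model is linear in the covariates. Finally, a two-point design, ordinarily the best design for a slope, is exponentially worse than a uniform one.

The closest earlier work concerns direct estimation of the difference between two networks. For Gaussian models, Zhao et al. (2014) do this with sample sizes polynomial in $s$ and $\log q$. For Ising models, density ratio methods avoid the baseline (Fazayeli and Banerjee, 2016; Liu et al., 2017; Kim et al., 2021). Their guarantees involve bounds on the density ratio, which can be exponential in $s$. Our Theorem 3 shows that no method avoids this cost. The two-sample lower bounds of Gangrade et al. (2017) concern sparse graphs, and their exponential terms come from strong couplings that freeze edges. Intermediate distributions are known to help density ratio estimation (Rhodes et al., 2020), and Williams et al. (2025) give a baseline-free estimator with error bounds for one continuous index. To our knowledge, the minimax rate has not been determined before, even for one covariate.

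Section 2 describes the model and the estimator. Section 3 gives the rate for continuous covariates, and Section 4 treats discrete ones. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Conditional Ising model with a dense baseline

### 2.1 Model set-up

For $y\in\{-1,1\}^q$, let $\phi(y)$ be the vector of all $y_j$ and all $y_jy_k$ with $j<k$. We observe $n$ independent copies of $(x,y)$, where $x\in[0,1]^p$ and
$$P(y\mid x)=\exp\{\langle\theta_0+\Theta x,\ \phi(y)\rangle-A(x)\}.\tag{1}$$
This is the model of Cheng et al. (2012) with the responses recoded as signs. The recoding rescales the edge coefficients and changes the number of non-zero covariate effects by at most a factor of three.

The vector $\theta_0$ is the baseline. The matrix $\Theta$ consists of the main effects $\Theta_V=(\theta_{j\ell})$ and the edge effects $\Theta_E=(\theta_{jk\ell})$, and our target is $\Theta_E$. We write $J(x)$ for the symmetric matrix of edge parameters at $x$, with zero diagonal. The local field $\eta_j$ is half the conditional log-odds of $y_j$ given $x$ and the other responses. Matrix $\ell_1$ norms and inner products are entrywise.

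### 2.2 Fitting the model by matched pairs

For two subjects $(x,y)$ and $(x',y')$, put
$$Z=\{\phi(y)-\phi(y')\}(x-x')^T.$$
Given the two covariate values and the unordered pair of responses, the observed assignment has probability $1/(1+e^{-\langle\Theta,Z\rangle})$. This involves neither $\theta_0$ nor $A$. The conditioning argument is due to Kalbfleisch (1978) and Liang and Qin (2000). Ning et al. (2017) studied a penalized version that uses all pairs of subjects.

We use only close pairs. Divide $[0,1]^p$ into cubes of side $h=1/\lceil\sqrt s\rceil$. Within each cube, form disjoint pairs in the order of the subjects' indices. If this gives $N$ pairs, let $\hat\Theta$ minimize
$$\sum_{i=1}^N\log\big(1+e^{-\langle\Theta,Z_i\rangle}\big)+\lambda\,\mathrm{pen}(\Theta),\qquad \mathrm{pen}(\Theta)=\|\Theta_V\|_1+16\|\Theta_E\|_1.\tag{2}$$
Here $\lambda=C_0h\sqrt{N\log q}$, with $C_0$ a sufficiently large constant depending on $p$. This is an ordinary weighted lasso logistic regression. Its unusual feature is that subjects are matched on the very covariates whose effects are sought.

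## 3 Minimax rates for continuous covariates

Fix $K\ge12$. We consider all models (1) that satisfy the following assumptions.

**A1.** $\Theta$ has at most $s$ non-zero entries, each at most 1 in absolute value.

**A2.** $\|J(x)\|_{\rm op}\le K$ for all $x\in[0,1]^p$.

**A3.** $P(|\eta_j|>K\mid x)\le1/10$ for all $j$ and all $x\in[0,1]^p$.

Assumption A3 says that no node is essentially determined by the others. Both A2 and A3 hold if the parameters at each node have absolute sum at most $K$, but they also allow dense networks in which these sums grow with $q$.

The distribution of $x$ is fixed and may be known. Let $\mathcal R$ be the infimum of the numbers $\varepsilon$ for which some estimator satisfies $\|\hat\Theta_E-\Theta_E\|_F^2\le\varepsilon$ with probability at least $3/4$ under every model in the class. The zero estimator shows that $\mathcal R\le s$. Throughout, $n,s,q\ge2$, and $c,C$ are positive constants that depend only on $p$ and $K$. Put
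$$N_n=\min\{n,\ n^2s^{-p/2}\},$$
which is the order of the number of pairs formed in Section 2.2.

**Theorem 1.** *Suppose that the density of $x$ lies between $1/K$ and $K$, and that A1–A3 hold. If $N_n\ge Cs\log q$, then with probability at least $3/4$ the estimator (2) satisfies*
$$\|\hat\Theta_E-\Theta_E\|_F^2\le \frac{Cs^2\log q}{N_n}.$$
*Consequently $\mathcal R\le Cs\min\{1,\ s\log q/N_n\}$ for all $n$.*

**Theorem 2.** *Suppose that the density of $x$ is at most $K$, and let $L=\log(ns)$. If $L\le cs$ and $q\ge(ns)^C$, then*
$$\mathcal R\ \ge\ \frac{c}{L^{2+p/2}}\ s\min\Big\{1,\ \frac{s}{N_n}\Big\}.$$

Up to logarithmic factors, the sample size at which estimation becomes possible is therefore $s^{\max\{1,(p+2)/4\}}$. Theorem 1 also gives a selection guarantee. If all non-zero edge effects are at least $\beta$ in size, thresholding $\hat\Theta_E$ at $\beta/2$ makes at most $Cs^2\log q/(\beta^2N_n)$ sign errors.

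Here is the idea behind the rate. When $s$ parameters depend on $x$, the response can reveal $x$ to within $s^{-1/2}$. A dense baseline can make an edge respond to this reconstruction of $x$, through couplings too weak to be detected individually. To tell such an edge from one that responds to $x$ itself, one must compare subjects whose covariates the response cannot tell apart. There are about $N_n$ disjoint pairs of them, and each carries information of order $1/s$ about a coefficient.

The delicate part of Theorem 2 is to show that a subject with no close neighbor carries essentially no information, although the baseline must be chosen before the covariates are drawn.

## 4 Effect of discrete covariates

A discrete covariate may supply no close pairs with distinct values, however large the sample.

**Theorem 3.** *Let $p=1$, and let $x$ be uniform on $\{0,1/r,\dots,1\}$ for an integer $1\le r\le\sqrt s$.*

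1. *For all $n$ and $q$, we have $\mathcal R\le Ce^{Cs/r^2}r^2s\log q/n$.*
2. *If $n\le ce^{cs/r^2}$ and $q\ge(ns)^C$, then $\mathcal R\ge cs$.*

Thus a sample size polynomial in $s$ and $\log q$ requires about $\sqrt s$ levels, up to a logarithmic factor, and that many suffice. The case $r=1$ is the problem of estimating a sparse difference between two Ising models. For example, take $s$ of order $(\log q)^2$. A uniform continuous covariate permits squared error $o(s)$ once $n/(\log q)^3\to\infty$, whereas a binary covariate requires $n\ge q^c$.

## 5 Summary and discussion

Sparse covariate effects can be estimated without estimating the baseline network, and matched pairs do so at the minimax rate up to logarithmic factors. For study design, the results favor few covariates, each observed at many closely spaced values.

We have not determined the logarithmic factors, the sample size for exact support recovery, or the smallest $q$ for which the lower bounds hold. Our hard examples use mean-field phase transitions, which A2 permits. The rates may be better when the operator norm is small enough to exclude such transitions.

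## Appendix A: Proofs of the upper bounds

We first bound the error of (2) under a condition on the pairs (Proposition 1), using the small-ball method of Mendelson (2015). We then derive that condition from A1–A3.

For a matrix $\Delta$ of the same shape as $\Theta$, define
$$G(\Delta)^2=\|\Delta_E\|_F^2+\sum_{j,\ell}\Big(|\Delta_{j\ell}|-\sum_{k\ne j}|\Delta_{jk\ell}|\Big)_+^2 .$$
The function $G$ is positively homogeneous. If $S$ is the support of $\Theta$, the Cauchy–Schwarz inequality gives
$$\mathrm{pen}(\Delta_S)\le17\sqrt s\,G(\Delta)+2\|\Delta_E\|_1\le17\sqrt s\,G(\Delta)+\mathrm{pen}(\Delta)/8.\tag{3}$$

**Proposition 1.** *Suppose that the $N$ pairs are independent. In each pair, let $\|x-x'\|_\infty\le h$, and let the responses be conditionally independent draws from (1). Suppose that for some $\rho\in(0,1)$, at least $\rho N$ of the pairs satisfy*
$$P\big\{|\langle\Delta,Z\rangle|\ge\rho h\,G(\Delta),\ \ |\langle\Theta,Z\rangle|\le\log(1/\rho)\big\}\ge\rho\quad\text{for every }\Delta.\tag{4}$$
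*If $N\ge C\rho^{-14}s\log q$, then with probability at least $0.9$,*
$$G(\hat\Theta-\Theta)^2\le C\rho^{-14}\frac{s\log q}{Nh^2}.$$

*Proof.* Write $m_i=\langle\Theta,Z_i\rangle$ and $f(m)=\log(1+e^{-m})$. Exchanging the responses in pair $i$ changes the sign of $Z_i$ and multiplies their probability by $e^{-m_i}$. Hence
$$E\{f'(m_i)Z_i\}=0,\qquad Ee^{-m_i}=1.\tag{5}$$
The entries of $Z_i$ are at most $2h$ in size. By Hoeffding's inequality, with probability at least $0.95$ all entries of $\sum_if'(m_i)Z_i$ are at most $\lambda/2$ in size. Work on this event and put
$$B(\Delta)=\sum_i\big\{f(m_i+\langle\Delta,Z_i\rangle)-f(m_i)-f'(m_i)\langle\Delta,Z_i\rangle\big\}.$$
Let $\Delta$ lie on the segment from $0$ to $\hat\Theta-\Theta$. By convexity, the criterion at $\Theta+\Delta$ is no larger than at $\Theta$, so
$$0\le B(\Delta)\le\tfrac32\lambda\,\mathrm{pen}(\Delta_S)-\tfrac12\lambda\,\mathrm{pen}(\Delta_{S^c}).$$
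Together with (3), this gives
$$\mathrm{pen}(\Delta)\le136\sqrt s\,G(\Delta),\qquad B(\Delta)\le C\lambda\sqrt s\,G(\Delta).\tag{6}$$

To bound $B$ from below, let $\mathcal K=\{\Delta:G(\Delta)=1,\ \mathrm{pen}(\Delta)\le136\sqrt s\}$ and
$$g_i(\Delta)=\min\Big\{1,\frac{|\langle\Delta,Z_i\rangle|}{\rho h}\Big\}\,1\{|m_i|\le\log(1/\rho)\}.$$
By (4), $E\sum_ig_i\ge\rho^2N$ on $\mathcal K$. Symmetrization with independent signs $\epsilon_i$ and the contraction inequality give
$$E\sup_{\mathcal K}\Big|\sum_i(g_i-Eg_i)\Big|\le\frac{C\sqrt s}{\rho h}\,E\Big\|\sum_i\epsilon_iZ_i\Big\|_{\max}\le\frac C\rho\sqrt{sN\log q}.$$
So with probability at least $0.95$, $\sum_ig_i\ge\rho^2N/2$ throughout $\mathcal K$.

If $|m_i|\le\log(1/\rho)$, then $f''\ge c\rho$ within distance 1 of $m_i$. Thus for $\Delta\in\mathcal K$ and $0<t\le1/h$,
$$B(t\Delta)\ge c\rho\,(t\rho h)^2\sum_ig_i(\Delta)^2\ge c\rho^7Nh^2t^2.$$
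Apply this in the direction of $\hat\Theta-\Theta$, with $t=\min\{G(\hat\Theta-\Theta),1/h\}$. Comparison with (6) gives $t\le C\rho^{-7}h^{-1}\sqrt{s\log q/N}$. This is less than $1/h$, so $t=G(\hat\Theta-\Theta)$. $\square$

The next lemma uses the Hubbard–Stratonovich decomposition into product measures, as in Bauerschmidt and Bodineau (2019).

**Lemma 1.** *Assume A2 and A3. Fix $x$ and let $y\sim P(\cdot\mid x)$. Let $(\delta,t)\in\mathbb R^p\times\mathbb R$ be independent of $y$, with $P(|\delta^Tv|\ge a)\ge1/2$ for every unit vector $v$. Then for every $\Delta$,*
$$P\big\{|\langle\Delta\delta,\phi(y)\rangle-t|\ge c_0\,a\,G(\Delta)\big\}\ge c_0,$$
*where $c_0>0$ depends only on $p$ and $K$.*

*Proof.* Let $\Sigma=J(x)+2KI$, which is positive definite. Put $H=\eta+2Ky+g$, with an independent $g\sim N(0,\Sigma)$. In the joint density of $(y,H)$, the terms quadratic in $y$ cancel and leave $P(y\mid H)\propto e^{H^Ty}$.

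Call $j$ good if $|H_j|\le3K+\sqrt{80K}$. By A3 and Chebyshev's inequality, each $j$ is good with probability at least $7/8$. Each term in $G(\Delta)^2$ is indexed by one node or by two, and these are good with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ the terms indexed by good nodes sum to at least $G(\Delta)^2/2$.

Condition on such an $H$ and on the responses that are not good. The remaining responses are independent, with means bounded away from $\pm1$. Expand coordinate $\ell$ of $\Delta^T\phi(y)$ in the centered responses. The quadratic coefficients are $\Delta_{jk\ell}$. The linear ones are $\Delta_{j\ell}+\sum_k\Delta_{jk\ell}\bar y_k$, where the $\bar y_k\in[-1,1]$ are the conditional means. The conditional covariance matrix of $\Delta^T\phi(y)$ therefore has trace at least $cG(\Delta)^2$.

Apply the hypothesis on $\delta$ to the top eigenvector of this matrix. With probability at least $1/2$ over $(\delta,t)$, the polynomial $F=\langle\Delta\delta,\phi(y)\rangle-t$ has conditional second moment at least $ca^2G(\Delta)^2$. A polynomial of degree two in independent signs with means bounded away from $\pm1$ satisfies $EF^4\le C(EF^2)^2$ (O'Donnell, 2014, Chapter 9). The Paley–Zygmund inequality completes the proof. $\square$

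*Proof of Theorem 1.* Condition on the cube containing each subject. The pairs are then independent. Within a pair, $x$ and $x'$ are independent, with densities at most $K^2h^{-p}$ on their cube.

We first control $m=\langle\Theta,Z\rangle$. The function $A$ is convex, and $\nabla A(x)=E\{\Theta^T\phi(y)\mid x\}$. With $x_t=tx+(1-t)x'$,
$$E(m\mid x,x')=(x-x')^T\{\nabla A(x)-\nabla A(x')\}\le ph^2\int_0^1\operatorname{tr}\nabla^2A(x_t)\,dt.$$
Each $x_t$ has density at most $2^pK^2h^{-p}$ on the cube. Integrating each second derivative along its own coordinate gives
$$\int_{[0,1]^p}\operatorname{tr}\nabla^2A\le2\|\Theta\|_1\le2s.$$
The average of $Em$ over the cubes is thus at most $Ch^2s\le C$. Hence $Em\le C$ in a fixed set of at least half of the cubes, which we call good. By (5), $E|m|\le Em+2\le C$ in these cubes.

Now condition on $x$ and apply Lemma 1 with $\delta=x-x'$ and $t=\langle\Delta\delta,\phi(y')\rangle$. The density bound on $x'$ allows $a=ch$. Combined with Markov's inequality for $|m|$, this proves (4) in every good cube, with a constant $\rho$.

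It remains to count pairs. Suppose a cube contains $n_0$ subjects, with $En_0=\mu$. Then $\lfloor n_0/2\rfloor$ has mean of order $\min(\mu,\mu^2)$ and variance at most $C\min(\mu,\mu^2)$, and $\mu$ is of order $nh^p$. Multinomial counts are negatively associated, so these variables have non-positive covariances. By Chebyshev's inequality, with probability at least $1-C/N_n$ both $N$ and the number of pairs in good cubes are of order $N_n$.

Proposition 1 now gives the first claim. When $N_n<Cs\log q$, the zero estimator gives the second. $\square$

*Proof of Theorem 3, part 1.* Use (2) with $h=1/r$, pairing subjects at level $2i/r$ with subjects at level $(2i+1)/r$. For two such levels $x<x'$ with midpoint $\bar x$, convexity gives
$$0\le D:=A(x)+A(x')-2A(\bar x)\le\tfrac h2\{A'(x')-A'(x)\}.$$
There are at least $r/2$ pairs of levels, and their values of $D$ sum to at most $s/r$. So at least half of them have $D\le4s/r^2$.

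Let $\bar P$ be the law under which both responses are drawn at $\bar x$. The true law of the responses has density $e^{m/2-D}$ relative to $\bar P$. Under $\bar P$, the variable $m$ is symmetric and $\bar Ee^{m/2}=e^D$, so $\bar P(|m|>2D+C)\le c_0/2$. Apply Lemma 1 at $\bar x$ and change measure. This proves (4) with $\rho=ce^{-8s/r^2}$ whenever $D\le4s/r^2$.

If $n\ge Cs$, these levels supply at least $cn$ pairs in expectation. By the bounded differences inequality, they supply at least half as many with probability at least $0.95$. Proposition 1, applied conditionally on the covariates, proves the claim for $n\ge C\rho^{-14}s\log q$. For smaller $n$ it follows from $\mathcal R\le s\le r^2e^{s/r^2}$, after enlarging $C$. $\square$

## Appendix B: Proofs of the lower bounds

We first show that Ising models satisfying A1–A3 can imitate an experiment with a latent variable (Proposition 2). We then choose the latent variable so that true and imitated effects are indistinguishable. The hypotheses of both lower bounds allow us to assume that $s$ is large.

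### B.1 Imitating a latent variable

Take at most $s/2$ *marker nodes*, each assigned to a covariate $\ell(j)$. Take also a set $E_0$ of $s'=\lfloor s/2\rfloor$ disjoint pairs of further nodes. Fix $0<\gamma\le1/2$. For $D\subseteq E_0$, let $\Theta_D$ have $\theta_{j\ell(j)}=1$ at the marker nodes, $\theta_{e1}=\gamma$ for $e\in D$, and zeros elsewhere. Put $J_0=(\tanh1)^2$ and $\kappa=\tanh J_0$, so that $\kappa>\tanh\gamma$.

Let $U$ be a finite set. For $u\in U$, let $\nu(u)>0$ be a weight, let $h_j(u)=\pm1$ be fields on the marker nodes, and let $\Gamma(\cdot\mid u)$ be a distribution on $\{-1,1\}^{E_0}$. One draw from the *latent experiment* $\mathcal E_D$ is the triple $(x,u,t)$ generated as follows.

1. Draw $x$. Then draw $u$ with probability proportional to $\nu(u)\prod_j\cosh\{h_j(u)+x_{\ell(j)}\}$.
2. Draw $t$ from $\Gamma(\cdot\mid u)$.
3. Overwrite the coordinates $t_e$, $e\in D$, with independent signs of mean $\tanh(\gamma x_1)/\kappa$.

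**Proposition 2.** *Suppose that $|U|$ and $\max_u|\log\nu(u)|$ are at most $s^C$, and that $q\ge(ns)^{C'}$ for a sufficiently large $C'=C'(C)$. There is a Markov kernel, not depending on $(D,\nu,\Gamma)$, with the following property. For each $(D,\nu,\Gamma)$ there is a prior on $\theta_0$ such that:*

1. *every resulting model $(\theta_0,\Theta_D)$ satisfies A1–A3;*
2. *the marginal law of a sample of size $n$ is within total variation $1/20$ of the kernel's output on $n$ independent draws from $\mathcal E_D$.*

*Proof.* In this proof, "polynomial" means bounded by a fixed power of $ns$.

*Step 1: weak couplings that imitate an edge.* Let $\mathcal A=U\times\{1,\dots,100n^2\}$ be a set of labels. For each label $\alpha=(u,i)$, independently draw $t(\alpha)$ from $\Gamma(\cdot\mid u)$.

Give each $e=(j,k)\in E_0$ its own $2Q$ auxiliary spins $w_a$, with $Q$ of each type $\chi_a=\pm1$. For $e\in D$, leave these spins isolated, with zero field. For $e\notin D$, draw independent uniform signs $\epsilon_a$ and put
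$$\delta_a=Q^{-1/2}\epsilon_a(y_j+\chi_ay_k).$$
Set $H_a(\alpha)=0$ if $\chi_a=t_e(\alpha)$. Otherwise let $H_a(\alpha)$ be a uniform sign, independently over $a$ and $\alpha$. The variables $t(\cdot)$, $\epsilon$ and $H$ are drawn once, and they constitute the prior.

Consider the distribution of $(\alpha,y,w)$ given $x$ with log-weight
$$\log\nu(u)+\sum_jh_j(u)y_j+\langle\Theta_Dx,\phi(y)\rangle+\sum_a\Big[H_a(\alpha)w_a+\delta_a\{w_a-\tanh H_a(\alpha)\}\Big].\tag{7}$$
The last sum runs over the auxiliary spins of the edges outside $D$. Summing out $w_a$ produces the factor
$$2\cosh H_a\,\exp\{\tfrac12\delta_a^2\operatorname{sech}^2H_a+O(Q^{-3/2})\}.$$
The product of the factors $\cosh H_a$ does not depend on $\alpha$. Also $\delta_a^2=4/Q$ if $\chi_a=y_jy_k$, and $\delta_a=0$ otherwise. So the quadratic terms for $e$ total $2$ if $y_jy_k=t_e(\alpha)$, and $2\operatorname{sech}^21$ if not.

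After summing out $w$, the last sum in (7) is therefore replaced by
$$J_0\sum_{e=(j,k)\notin D}t_e(\alpha)y_jy_k,$$
up to an additive constant and a uniform error $O(sQ^{-1/2})$. Drop this error, keeping the conditional law of $w$ given $(\alpha,y)$. This changes the law of the sample by at most $CnsQ^{-1/2}$ in total variation.

In the modified model, $u$ has the same law as in $\mathcal E_D$, and the second coordinate of $\alpha$ is uniform. The law of $(\alpha,y)$ does not involve $\epsilon$ or the signs of $H$. The $n$ labels are distinct except with probability $1/200$, and when they are distinct the vectors $t(\alpha)$ are independent draws from $\Gamma$.

A pair $e\notin D$ has law $(1+\kappa t_ey_jy_k)/4$. A pair $e\in D$ has law $\{1+\tanh(\gamma x_1)y_jy_k\}/4$, which is the same expression averaged over the overwritten $t_e$. Thus, up to the stated errors, the labels and the responses $y$ can be generated from $\mathcal E_D$ without knowing $D$, $\nu$ or $\Gamma$.

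*Step 2: the auxiliary spins look like noise.* Condition on distinct labels, on $t(\cdot)$ and on $y^1,\dots,y^n$. The columns $(w_a^1,\dots,w_a^n)$ are independent over $a$.

Given $\epsilon_a$, average over the signs of $H_a$. The entries of the column remain independent because the labels are distinct. Entry $i$ has mean
$$\tfrac12\{\tanh(\delta_a^i+|H_a(\alpha^i)|)+\tanh(\delta_a^i-|H_a(\alpha^i)|)\}=\epsilon_a\mu_i,$$
where $\mu_i$ does not depend on $\epsilon_a$ and $|\mu_i|\le2Q^{-1/2}$. After averaging over $\epsilon_a$, the $\chi^2$ divergence of the column from the uniform law is
$$\sum_{I\ne\emptyset,\ |I|\text{ even}}\ \prod_{i\in I}\mu_i^2\le\cosh(4n/Q)-1.$$
For $Q\ge n$, the Kullback–Leibler divergence of all the columns from the uniform law is then at most $Csn^2/Q$. Choose a polynomial $Q$ for which the resulting total variation error, and the error $CnsQ^{-1/2}$ of Step 1, are each at most $1/100$.

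*Step 3: encoding the label.* Write (7) as $\mathcal H_0(y,w;x)+g_\alpha(y,w)$. Here $\mathcal H_0$ is quadratic, while $g_\alpha$ is affine and free of $x$. The absolute coefficients of $g_\alpha$ sum to at most some polynomial $G_0$. For $v\in\{0,1\}^{\mathcal A}$, put
$$\mathcal H(v)=\mathcal H_0+\sum_\alpha v_\alpha g_\alpha-B\Big(\sum_\alpha v_\alpha-1\Big)^2,\qquad B=3(G_0+\log|\mathcal A|)+\log(10^3n).$$
Fix $(y,w)$. Relative to any $v$ with a single one, the vectors with $k\ne1$ ones have total weight at most
$$|\mathcal A|^ke^{(k+1)G_0-B(k-1)^2}\le(10^3n)^{-(k-1)^2}.$$
So $v$ has exactly one non-zero entry except with probability $3/(10^3n)$, and on that event we recover (7).

The variables $v_\alpha$ violate A2 and A3. We replace each of them by the phase of a mean-field ferromagnet, a device from hardness reductions (Galanis et al., 2024; Risteski and Vuong, 2026). For odd $Q'$, let $z\in\{-1,1\}^{Q'}$ have weight $\exp(Q'\bar z^2)$, where $\bar z$ is its average. Let $m_*>0$ solve $m_*=\tanh2m_*$. The rate function of $\bar z$ has non-degenerate minima at $\pm m_*$, so Stirling's formula gives
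$$P\big(\big||\bar z|-m_*\big|>Q'^{-1/4}\big)\le CQ'^2e^{-c\sqrt{Q'}}.\tag{8}$$

Introduce one such group $z_\alpha$ for each label. Our final model has log-weight
$$Q'\sum_\alpha\bar z_\alpha^2+\mathcal H(\tilde v),\qquad\tilde v_\alpha=\tfrac12(1+\bar z_\alpha/m_*).\tag{9}$$
This is quadratic in the spins, so it has the form (1) with $\Theta=\Theta_D$.

Compare (9) with the model that uses $v_\alpha=1\{\bar z_\alpha>0\}$ in place of $\tilde v_\alpha$. In that model $(v,y,w)$ has log-weight $\mathcal H(v)$, and the groups $z_\alpha$ are generated from $v$ by a fixed kernel, under which (8) holds.

Let $G_1\ge|\mathcal A|$ be a polynomial bound on the sum of the absolute coefficients of $\mathcal H-\mathcal H_0$. The two log-weights always differ by at most $CG_1$. Outside the events in (8) they differ by at most $CG_1Q'^{-1/4}$. For $Q'\ge G_1^4$, the total variation distance between the two models is therefore at most
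$$CG_1Q'^{-1/4}+Ce^{CG_1}Q'^2e^{-c\sqrt{Q'}}.$$
A polynomial $Q'$ makes this at most $1/(100n)$. We add isolated nodes to reach $q$. The errors in the three steps total less than $1/20$, which proves part 2.

*Step 4: the assumptions.* A1 holds by construction. For A2, the couplings between the pairs and their auxiliary spins have operator norm at most $\sqrt2$. The edges in $D$ contribute at most 1, and the first term of (9) at most 2. The terms involving $\tilde v$ contribute at most $CG_1/\sqrt{Q'}\le1$.

For A3, the local field at a spin in $z_\alpha$ is at most $2+CG_1/Q'\le3$ in size. Except with probability $1/50$, all other local fields are within 1 of their values in (7). Those values are at most 3 in size, except at the nodes of a pair outside $D$.

At such a node the field in (7) is a sum of $2Q$ terms $\pm Q^{-1/2}(w_a-\tanh H_a)$. Given $(\alpha,y)$, this sum has mean at most 2 in size and variance at most 2. It therefore exceeds 10 in size with probability at most $1/32$. Allowing for the errors of Step 3, A3 holds with $K=12$. $\square$

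**Lemma 2.** *In the setting of Proposition 2, allow $(\nu,\Gamma)$ to be drawn once from a prior. Suppose that for every $D$, the marginal law of $n$ draws from $\mathcal E_D$ is within total variation $1/20$ of a law $P_D$. Suppose also that $\mathrm{KL}(P_D\|P_*)\le s'/100$ for a common law $P_*$. Then $\mathcal R\ge\gamma^2s'/32$.*

*Proof.* By the Varshamov–Gilbert bound, there are at least $2^{s'/8}$ sets $D$ whose pairwise symmetric differences have size at least $s'/8$. An estimate with squared error below $\gamma^2s'/32$ identifies $D$ among them. For large $s$, Fano's inequality shows that every rule for identifying $D$ from $P_D$ has average error probability at least $1/2$. By Proposition 2, every rule based on the Ising sample has average error probability at least $1/2-1/10>1/4$. $\square$

### B.2 A latent variable that measures the covariates

Consider a block of $b$ marker nodes assigned to $x_\ell$, and put $\sigma^2=4/b$. Give the block a latent coordinate
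$$\tau\in\mathcal T=\{-1,\ -1+\sigma^2,\ \dots,\ 3\}.$$
The first $(\tau+1)/\sigma^2$ nodes of the block have field $+1$, and the others have field $-1$. As a function of $\tau$, the product of their cosh factors is proportional to
$$\exp\{\tau\psi(x_\ell)/\sigma^2\},\qquad\psi(x)=\log\frac{\cosh(x+1)}{\cosh(x-1)}.$$
On $[0,1]$ the function $\psi$ is analytic, takes values in $[0,2]$, and has derivative at least $1/2$. Write $\xi_\ell=\psi(x_\ell)$. With the weight $\nu(\tau)=e^{-\tau^2/(2\sigma^2)}$, the conditional law of $\tau$ is the discrete Gaussian proportional to $e^{-(\tau-\xi_\ell)^2/(2\sigma^2)}$.

*Proof of Theorem 3, part 2.* Take one block with $b=\lfloor s/2\rfloor$, and set $u=\tau$ and $\gamma=1/2$. Let $\hat x$ be the level for which $\psi(\hat x)$ is nearest to $\tau$. The Gaussian tail bound gives $P(\hat x\ne x)\le Ce^{-cs/r^2}$.

Let $\Gamma(\cdot\mid u)$ be the law of independent signs with mean $\tanh(\gamma\hat x)/\kappa$. When $\hat x=x$, overwriting does not change the law of $t$. So for every $D$, the law of $n$ draws from $\mathcal E_D$ is within $Cne^{-cs/r^2}\le1/20$ of the law for $D=E_0$. Lemma 2 applies with all $P_D$ equal. $\square$

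### B.3 Proof of Theorem 2

For a continuous covariate, the error in $\tau$ would by itself expose an imitated edge. We conceal it by randomly perturbing $\nu$ and $\Gamma$ together, in the manner of the semiparametric lower bounds of Robins et al. (2009).

Let $R^2=C_1L$ for a large constant $C_1$. Take $p(p+2)$ blocks of size $b=\lfloor s/\{2p(p+2)\}\rfloor$, with $p+2$ blocks for each covariate. The latent variable is $u=(\tau^0,\dots,\tau^{p+1})$, with each $\tau^g\in\mathcal T^p$. Put
$$M=(4p+5)\sigma R,\qquad d=4M,\qquad W=8(p+1)d.$$
Since $L\le cs$, we may assume that $\sigma R$ is smaller than any required constant.

For $g=1,\dots,p+1$, let grid $g$ consist of cubes of side $W$, shifted by $8dg$ in every coordinate. Each coordinate of a point is at distance less than $4d$ from the walls of at most one grid. So every point is at distance at least $4d$ from all the walls of some grid.

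Each cube $I$ of each grid receives an independent $\omega_I\sim N(0,\sigma^2)$, conditioned on $|\omega_I|\le\sigma R$. Let $\bar\tau_I$ be the first coordinate of its center. Set $F_0=0$, and for $\tau$ in a cube $I$ of grid $g$ set
$$F_g(\tau)=\omega_I(\tau_1-\bar\tau_I)\min\{1,\ \mathrm{dist}(\tau,\partial I)/d\}.$$
Each $F_g$ is $M$-Lipschitz. Define
$$\nu(u)=\prod_g\exp\big[\{F_g(\tau^g)-|\tau^g|^2/2\}/\sigma^2\big].$$
The size conditions of Proposition 2 hold. Given $x$ and $\omega$, the $\tau^g$ are independent, with
$$P(\tau^g=\tau)\propto\exp\big[\{F_g(\tau)-F_g(\xi)-|\tau-\xi|^2/2\}/\sigma^2\big].\tag{10}$$

Use $\tau^0$ to select the first grid $g$ whose walls are all at distance at least $4d$ from $\tau^0$. Let $I$ be the cube of this grid containing $\tau^0$, and define
$$\Xi=\tau^g_1-2\omega_I.$$
For fixed $\omega$ this is a function of $u$, so $\Gamma$ may depend on it.

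The weights in (10) with $|\tau-\xi|\le\sigma$ sum to at least $c\sigma^{-p}e^{-M/\sigma}$. Those with $|\tau-\xi|\ge d$ sum to at most $C\sigma^{-p}e^{-d^2/(8\sigma^2)}$. Hence $P(|\tau^g-\xi|\ge d)\le Ce^{-R^2}$.

In the *restricted experiment*, each law (10) is conditioned on $|\tau^g-\xi|<d$. This costs at most $Cne^{-R^2}$ in total variation. In the restricted experiment $|\Xi-\xi_1|\le2d$, and the law of $(u,\Xi)$ involves only those $\omega_I$ whose cubes meet the ball of radius $d$ about $\xi$.

**Lemma 3.** *Fix $x$, take one draw from the restricted experiment, and average over $\omega$. The law of $(u,\Xi)$ is within total variation $Ce^{-R^2/2}$ of $\mathrm{Law}(u)\otimes N(\xi_1,2\sigma^2)$.*

*Proof.* Condition on $\tau^0$, which fixes $g$ and $I$. The vectors $\tau^{g'}$ with $g'\ne g$ are independent of $(\omega_I,\tau^g)$.

The ball of radius $d$ about $\xi$ lies in $I$, at distance at least $2d$ from its boundary. On this ball $F_g$ is linear, so (10) is proportional to $\exp\{-|\tau-\xi-\omega_Ie_1|^2/(2\sigma^2)\}$, where $e_1$ is the first unit vector. The lattice has spacing $\sigma^2$. By Poisson summation and the Gaussian tail bound, the normalizing sum is a constant times $1+O(e^{-R^2})$, uniformly over $|\omega_I|\le\sigma R$.

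Removing the truncations, we find that $(\omega_I,\tau^g)$ is within $Ce^{-R^2/2}$ of the law on $\mathbb R\times(\sigma^2\mathbb Z-1)^p$ with density proportional to
$$\exp\big[-\{\omega^2+|\tau-\xi-\omega e_1|^2\}/(2\sigma^2)\big].$$
Under this law, $\omega$ given $\tau$ is $N\{(\tau_1-\xi_1)/2,\ \sigma^2/2\}$. So $\tau_1-2\omega$ is $N(\xi_1,2\sigma^2)$ whatever the value of $\tau$. $\square$

It remains to remove the Gaussian noise. Let $\mu(\zeta)=\tanh\{\gamma\psi^{-1}(\zeta)\}/\kappa$. For small $\gamma$, this function is holomorphic on a fixed complex rectangle around $\psi([0,1])$, where $|\mu|+|\mu'|\le C\gamma$. Define
$$\pi_\zeta(t)=\prod_{e\in E_0}\frac{1+t_e\mu(\zeta)}2.$$
This is a complex measure of total mass 1, and $\pi_{\xi_1}$ is the law of $t$ when every edge has a true effect.

Let $X'$ be a standard normal variable conditioned on $|X'|\le R$. We take $\Gamma(\cdot\mid u)=\Gamma_\Xi$, where $\Gamma_\Xi$ is the normalized positive part of the signed measure
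$$\mathrm{Re}\,E_{X'}\,\pi_{\Xi+\mathrm i\sqrt2\sigma X'}.$$
If the argument can leave the rectangle, let $\Gamma_\Xi$ be uniform. Cancelling real Gaussian noise with imaginary noise goes back to Stefanski (1989). Lou et al. (2024) use positive parts of signed kernels for reductions between models.

**Lemma 4.** *Let $\gamma\le c/R^2$ and $\xi_1\in\psi([0,1])$.*

1. *If $|\Xi-\xi_1|\le2d$, then $\chi^2(\Gamma_\Xi\|\pi_{\xi_1})\le C\gamma^2R^2$.*
2. *If $\Xi\sim N(\xi_1,2\sigma^2)$, then $E\Gamma_\Xi$ is within total variation $Ce^{-R^2/2}$ of $\pi_{\xi_1}$.*

*Proof.* Let $|\zeta-\xi_1|\le3d$ and $a=\mu(\zeta)-\mu(\xi_1)$. Since $s'\sigma^2\le C$, we have $s'|a|^2\le C\gamma^2R^2$, which is small. The density of $\pi_\zeta$ relative to $\pi_{\xi_1}$ is
$$f_\zeta=\prod_e(1+aV_e),\qquad V_e=\frac{t_e}{1+t_e\mu(\xi_1)}.$$
Under $\pi_{\xi_1}$, the $V_e$ are independent, centered and bounded by 2. Hence
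$$E|f_\zeta-1|^2\le(1+4|a|^2)^{s'}-1\le C\gamma^2R^2.\tag{11}$$
Averaging, taking the real part and taking the positive part do not increase the $L^2$ distance from 1. The resulting function has mean at least 1, so normalizing it does not increase its variance. This proves part 1.

Next, $f_\zeta=\exp\{a\sum_eV_e+O(s'|a|^2)\}$. Its real part can therefore be negative only if $|a\sum_eV_e|\ge1$. By Hoeffding's inequality, this event has probability at most
$$2\exp\{-c/(\gamma^2R^2)\}\le2e^{-R^2}.$$
By (11) and the Cauchy–Schwarz inequality, the negative part of $\mathrm{Re}\,\pi_\zeta$ has mass at most $Ce^{-R^2/2}$. So for $|\Xi-\xi_1|\le2d$, the law $\Gamma_\Xi$ is within $Ce^{-R^2/2}$ of the signed measure that defines it.

Write $\Xi=\xi_1+\sqrt2\sigma X$. Up to an error $Ce^{-R^2/2}$, the law $E\Gamma_\Xi$ is the Gaussian average of $\mathrm{Re}\,\pi_{\xi_1+\sqrt2\sigma(X+\mathrm iX')}$ over the square $|X|,|X'|\le R$. By (11), these measures have bounded total variation norm. Replacing the square by the disc of radius $R$ therefore costs another $Ce^{-R^2/2}$. The average over the disc equals $\pi_{\xi_1}$, by the mean value property of holomorphic functions. $\square$

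*Proof of Theorem 2.* Call a subject isolated if no other subject's $\xi$ is within sup-distance $W+2d$ of its own. Since $\psi'\ge1/2$ and the density of $x$ is bounded, the expected number of subjects that are not isolated is at most
$$n\min\{1,\ Cn(L/s)^{p/2}\}\le CL^{p/2}N_n.\tag{12}$$

Let $P_D$ be the law of the restricted experiment, modified so that each isolated subject's $t$ is drawn afresh from its own $\pi_{\xi_1}$. Let $P_*$ be the law in which this is done for every subject. The law $P_*$ does not depend on $D$.

Given the covariates, an isolated subject involves variables $\omega_I$ that no other subject involves. After averaging over $\omega$, it is therefore independent of all the other subjects. By Lemmas 3 and 4, its $(u,t)$ is within $Ce^{-R^2/2}$ of $\mathrm{Law}(u)\otimes\pi_{\xi_1}$. Here we use that overwriting the coordinates in $D$ preserves $\pi_{\xi_1}$. So $P_D$ is within $Cne^{-R^2/2}$ of the marginal law of $n$ draws from $\mathcal E_D$. This is at most $1/20$ when $C_1$ is large.

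The covariates, $\omega$ and the latent variables have the same joint law in the constructions of $P_D$ and $P_*$. Given all of them, the vectors $t$ are independent across subjects. Part 1 of Lemma 4, the data processing inequality and (12) give
$$\mathrm{KL}(P_D\|P_*)\le C\gamma^2L^{1+p/2}N_n.$$

Finally, choose
$$\gamma^2=c\,L^{-2-p/2}\min\{1,\ s/N_n\}.$$
For small $c$, this satisfies the hypothesis of Lemma 4 and makes the divergence at most $s'/100$. Lemma 2 gives $\mathcal R\ge\gamma^2s'/32$, which is the stated bound. $\square$
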